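# The price of the ambient dimension for Mondrian trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondrian trees and forests are minimax optimal for Hölder regression on $[0,1]^d$, for each fixed $d$. We ask what they pay for a large $d$ when the covariates lie on an unknown set of small dimension $k$, and how this price depends on the number of trees. Measuring dimension and smoothness $s\in(0,1]$ in the $\ell^1$ distance, we determine the worst-case risk up to constants, for all $n$, all $d\ge d_0(k)$ and any number of trees. For large $n$, a forest that pools the leaves of $M$ trees has risk of order $(d^{\gamma}/n)^{2s/(2s+k)}$, where $\gamma=\sum_{i\ge1}(1-iM/k)_+$, and where $d^\gamma$ is multiplied by $\log d$ if $k/M$ is an integer. The forest is minimax uniformly in $d$ if and only if $M>k$. The usual average of the trees, however many there are, is at best as good as two pooled trees. Our lower bounds hold for every purely random forest with axis-aligned cells, so that the Mondrian process is optimal in this whole class.

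## 1. Introduction

Random Forests [4] predict by combining many randomized decision trees. They are routinely applied to data with a large number of features, and their success is often attributed to such data having few degrees of freedom. Much of the quantitative theory concerns *purely random forests*, whose partitions are drawn independently of the sample [1].

A prominent example is the Mondrian Forest [13], built on the Mondrian process [17]. Mourtada, Gaïffas and Scornet [14] found the law of a Mondrian cell, showed that a partition of $[0,1]^d$ with lifetime $\lambda$ has $(1+\lambda)^d$ cells on average, and deduced minimax rates in every dimension. For smoothness $s\le1$, one tree is enough in their theory. Later work treats inference and higher smoothness [5], pointwise errors [3] and oblique splits [15, 16]. In particular, O'Reilly and Tran [16] obtain faster rates when the covariates lie in a convex set of lower dimension, with constants that involve the diameter of a cell in the ambient space.

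Suppose now that the covariates lie on an arbitrary set of dimension $k\ll d$. Nearest neighbor methods then have risk bounds that do not involve $d$ [12]. So do random projection trees, with $k$ replaced by $O(k\log k)$ in the exponent [6, 11]. These trees were proposed because axis-aligned rules can behave badly on such sets. For random axis-aligned partitions, the closest result we know is Lemma 11 of Emiris, Margonis and Psarros [7]. Their argument shows that a randomly shifted grid of side $1/\lambda$ has $O((\lambda d)^k)$ occupied cells on average. Since a cell has $\ell^1$ diameter $d/\lambda$, this leads to a risk bound of order $(d^{2k}/n)^{2s/(2s+k)}$.

This paper asks for the true price of the ambient dimension, and whether more trees can lower it. For integer $k$, we show that the counterpart of $(1+\lambda)^d$ is $\lambda^k d^{(k-1)/2}\log d$. The excess over $\lambda^k$ consists of nearly empty cells, which are the only source of dependence on $d$.

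How much of this excess a forest removes depends on how its trees are combined. Averaging roughly halves the exponent of $d$. Pooling the leaves of $M$ trees lowers it to about $k/(2M)$, and removes $d$ altogether exactly when $M>k$. No other purely random forest does better, whatever rule it uses to combine its leaves. This gives a precise form to the suggestion in [14] that Mondrian Forests are optimal among purely random forests.

Pooling is the KeRF estimate of Scornet [18]. Arnould, Boyer and Scornet [2] observed that it avoids the harm done by empty leaves to deep centered forests. The use of independent partitions to reduce a failure probability is familiar from locality-sensitive hashing [10]. To our knowledge, the exponents above, the threshold $M>k$ and the lower bounds over all purely random forests are new.

**Agenda.** Section 2 describes the model, and Section 3 recalls the Mondrian process. Section 4 gives two geometric estimates, on the occupancy of cells (Proposition 1) and on the spread of the data within them (Proposition 2). Section 5 contains the upper bounds (Theorem 1), the matching lower bounds (Theorem 2) and their consequences. Section 6 concludes, and Section 7 contains the proofs.

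## 2. Setting and notations

**Setting.** Throughout, $\|\cdot\|$ is the $\ell^1$ norm, which is the distance that governs Mondrian cuts (see (3.1)). We fix real numbers $k>0$, $A\ge1$ and $s\in(0,1]$, and write $\kappa=\lfloor k\rfloor+1$. We assume $d\ge2$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $(A,k,s)$.

**Definition 1.** A compact set $S\subset[0,1]^d$ is *$(A,k)$-homogeneous* if its diameter is at most $1$ and, for all $0<r\le r'$, every subset of $S$ of diameter at most $r'$ can be covered by at most $A(r'/r)^k$ sets of diameter at most $r$.

This is the usual quantitative bound on the Assouad dimension. For sets of diameter at most $1$, it holds with $A$ independent of $d$ inside $k$-dimensional subspaces, graphs of maps on $\mathbf R^k$ with a given Lipschitz constant, and unions of boundedly many of these.

We observe i.i.d. copies $(X_i,Y_i)_{1\le i\le n}$ of a pair $(X,Y)$. Let $\mu$ be the law of $X$, and let $f(x)=\mathbb E[Y\mid X=x]$. The class $\mathcal P_d$ consists of the laws for which $\mathrm{Var}(Y\mid X)\le1$, the measure $\mu$ is carried by some $(A,k)$-homogeneous set $S$, and
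$$|f(x)|\le1,\qquad |f(x)-f(x')|\le\|x-x'\|^s\qquad(x,x'\in S).$$
Nothing else is assumed on $\mu$. The worst-case risk of an estimator is
$$\mathcal R(\hat f)=\sup_{\mathcal P_d}\mathbb E\big[(\hat f(X)-f(X))^2\big].$$

**Trees and forests.** A *purely random forest* consists of $M$ i.i.d. finite partitions of $[0,1]^d$ into axis-aligned boxes, independent of the data. Their law is arbitrary and may depend on $n,d,M,A,k,s$, but not on the unknown element of $\mathcal P_d$.

Let $C^{(m)}(x)$ be the cell, or leaf, of $x$ in partition $m$. Let $N_m(x)$ be the number of $X_i$ in this cell, and $\Sigma_m(x)$ the sum of their labels. With the convention $0/0=0$, the *averaged* and *pooled* estimators are
$$\hat f^{\rm av}(x)=\frac1M\sum_{m=1}^M\frac{\Sigma_m(x)}{N_m(x)},\qquad \hat f^{\rm pool}(x)=\frac{\sum_{m}\Sigma_m(x)}{\sum_m N_m(x)}.$$
The first is the forest studied in [14]. For $M=1$, both reduce to a single tree.

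## 3. The Mondrian Forest algorithm

The Mondrian process starts from the cell $[0,1]^d$. Each cell is split at a rate equal to the sum of its side lengths. The split coordinate is chosen with probability proportional to the corresponding length, and the threshold is uniform. The process stops at the lifetime $\lambda$. We write $\hat f^{\rm av}_{\lambda,M}$ and $\hat f^{\rm pool}_{\lambda,M}$ for the estimators built on $M$ independent such partitions. We need only one property of the process.

**Fact 1** ([14, Proposition 1]). *The cell of a point $x$ is distributed as*
$$[0,1]^d\cap\prod_{j=1}^d[x_j-E_j/\lambda,\;x_j+E'_j/\lambda],$$
*where the $E_j,E_j'$ are independent standard exponential variables.*

In particular,
$$\mathbb P\big(x'\in C^{(1)}(x)\big)=e^{-\lambda\|x-x'\|}.\tag{3.1}$$

## 4. Local and global properties on sets of small dimension

For $t,\tau>0$ and an integer $q\ge1$, define
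$$\psi_d(t)=\prod_{p=0}^{\kappa-1}\min\Big(1,\frac{d^p}{t}\Big)^{1/k},\qquad \Gamma_q(d,\tau)=\int_0^\tau\psi_d(t)^q\,dt,\qquad\Gamma_q(d)=\Gamma_q(d,\infty).$$

The following heuristic explains $\psi_d$. A feature that is nonzero only on a region of diameter $r/\lambda$ is cut with probability about $r$. Such a cut can leave a cell with a fraction $r^k$ of its usual content. With only $d$ features, one cut cannot typically divide the content by more than $d$. Dividing it by $t$ therefore takes cuts at the scales $r=t^{-1/k},(d/t)^{1/k},\dots$, which occur together with probability about $\psi_d(t)$.

The function $t\psi_d(t)^q$ is continuous and piecewise a power of $t$. Its exponent is $1$ on $[0,1]$, then $1-iq/k$ on $[d^{i-1},d^i]$ for $1\le i<\kappa$, and finally $1-\kappa q/k<0$. Integrating against $dt/t$ gives
$$\Gamma_q(d)\asymp\begin{cases}d^{\gamma_q}\log d&\text{if }k/q\text{ is an integer},\\ d^{\gamma_q}&\text{otherwise},\end{cases}\qquad \gamma_q=\sum_{i\ge1}\Big(1-\frac{iq}{k}\Big)_+,\tag{4.1}$$
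as well as
$$\Gamma_q(d,d^{\kappa-1})\asymp\Gamma_q(d)\ \text{ for all }q,\qquad\quad \Gamma_q(d,\tau)\asymp\min(\tau,1)\ \text{ for }q\ge\kappa.\tag{4.2}$$
Since $\psi_d$ is nonincreasing, so is $\tau\mapsto\Gamma_q(d,\tau)/\tau$.

**Proposition 1** (Occupancy of cells). *Let $x_1,\dots,x_n$ be points, not necessarily distinct, of an $(A,k)$-homogeneous set. Draw $q$ independent Mondrian partitions with lifetime $\lambda\ge1$, and let $N_m(x_i)$ be the number of these points in $C^{(m)}(x_i)$. Then*
$$\mathbb E\sum_{i=1}^n\frac1{\max_{m\le q}N_m(x_i)}\le C\lambda^k\,\Gamma_q(d,n/\lambda^k).$$

For $q=1$, the sum is the number of occupied cells. Its expectation is thus at most $C\lambda^kd^{(k-1)/2}\log d$ for integer $k$.

A cell has diameter of order $d/\lambda$. The next result shows that the data it contains are much closer to the query point.

**Proposition 2** (Spread of the data in a cell). *Let $X,X_1,\dots,X_n$ be i.i.d. on an $(A,k)$-homogeneous set, and draw $M$ independent Mondrian partitions with lifetime $\lambda\ge1$. Set*
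$$\bar N=\frac1M\sum_mN_m(X),\qquad w_i=\frac1{M\bar N}\sum_m\mathbf 1\big(X_i\in C^{(m)}(X)\big),\qquad \Delta=\sum_iw_i\|X_i-X\|.$$
*Then $\mathbb E[\Delta^2\,\mathbf 1(\bar N\ge1)]\le C\lambda^{-2}$.*

## 5. Minimax theory with many features

### 5.1. Upper bounds for Mondrian Forests

Define
$$v_q(\lambda)=\frac{\lambda^k}{n}\,\Gamma_q\Big(d,\frac n{\lambda^k}\Big),\qquad \rho_q(n,d)=\inf_{\lambda\ge1}\big\{\lambda^{-2s}+v_q(\lambda)\big\}.$$
The function $v_q$ is nondecreasing, and $1/n\le v_q(\lambda)\le1$ for $\lambda\ge1$.

**Theorem 1.** *For all $n,M\ge1$, $d\ge2$ and $\lambda\ge1$,*
$$\mathcal R(\hat f^{\rm pool}_{\lambda,M})\le C\big(\lambda^{-2s}+v_M(\lambda)\big),\qquad \mathcal R(\hat f^{\rm av}_{\lambda,M})\le C\Big(\lambda^{-2s}+v_2(\lambda)+\frac{v_1(\lambda)}M\Big).$$

A pooled forest is noisy only when all of its $M$ leaves are nearly empty. The variance of an average is a sum over pairs of trees, which accounts for the index $2$.

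### 5.2. No purely random forest does better

**Definition 2.** A *leaf rule* is an estimator $\hat f$, computed from the data and the $M$ partitions, with two properties:

- $\hat f(x)=\hat f(x')$ whenever $x$ and $x'$ share their leaf in every partition;
- if $\bigcup_mC^{(m)}(x)$ contains some $X_i$, then $\hat f(x)$ does not depend on the labels of the points outside this union.

Averages, pooling, medians of trees, and weights based on the size or shape of the leaves are all leaf rules. Any default value, such as the global mean, may be used when all the leaves are empty.

**Theorem 2.** *There are $A_0$ and $d_0$, depending only on $k$, such that the following holds for $A\ge A_0$, $d\ge d_0$ and all $n,M\ge1$.*

1. *Every estimator satisfies $\mathcal R(\hat f)\ge c\,n^{-2s/(2s+k)}$.*
2. *For every purely random forest with $M$ trees and every leaf rule, $\mathcal R(\hat f)\ge c\,\rho_M(n,d)$.*
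3. *For every purely random forest with $M$ trees,*
$$\mathcal R(\hat f^{\rm av})\ge c\inf_{\lambda\ge1}\Big\{\lambda^{-2s}+v_2(\lambda)+\frac{v_1(\lambda)}M\Big\}.$$

Part 1 is the classical minimax bound (see [9, Chapter 3]), adapted to our class. Parts 2 and 3 match Theorem 1. With the best lifetime, the risk is therefore of order $\rho_1$ for a Mondrian tree, $\rho_M$ for $M$ pooled trees, and $\rho_2$ for an average of $M\ge n$ trees. No average has a risk of smaller order than $\rho_2$.

It follows that the factor $\Gamma_1(d)$ in the number of occupied cells is sharp. A factor of smaller order would improve Theorem 1 for one tree and large $n$, contradicting Theorem 2.

### 5.3. Explicit rates

**Corollary 1** (Large samples). *We always have $\rho_q(n,d)\le C(\Gamma_q(d)/n)^{2s/(2s+k)}$. If $n\ge d^{k(2s+k)/(2s)}$, then*
$$\rho_q(n,d)\asymp\Big(\frac{\Gamma_q(d)}n\Big)^{2s/(2s+k)}.$$

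Thus the ambient dimension divides the effective sample size by $\Gamma_q(d)$. For $k=6$, formula (4.1) gives the following orders.

| Pooled trees $q$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\Gamma_q(d)$ | $d^{5/2}\log d$ | $d\log d$ | $d^{1/2}\log d$ | $d^{1/3}$ | $d^{1/6}$ | $\log d$ | $1$ |

When $d$ may grow with $n$, the number of trees changes the rate itself.

**Corollary 2** (Rates uniform in $d$). *For $n\ge2$, the supremum of $\rho_q(n,d)$ over $d$ is attained at every $d\ge n$, and*
$$\sup_d\rho_q(n,d)\asymp\begin{cases}n^{-\frac{2sq}{k(2s+q)}}&\text{if }q<k,\\[2pt] (n/\log n)^{-\frac{2s}{2s+k}}&\text{if }q=k,\\[2pt] n^{-\frac{2s}{2s+k}}&\text{if }q>k.\end{cases}$$
*Hence, for $A\ge A_0$, a purely random forest with $M$ trees and a leaf rule can be minimax uniformly in $d$ if and only if $M>k$. An averaged forest of unrestricted size can be so if and only if $k<2$. In both cases, Mondrian partitions attain the rate.*

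The hard designs in Theorem 2 are Cantor-like sets built from one-hot encodings. Apart from logarithms, the same price is paid on Lipschitz surfaces.

**Proposition 3.** *Let $k$ be an integer. Restrict $\mathcal P_d$ to laws whose design is carried by the graph of a $(k+1)$-Lipschitz map from a cube of $\mathbf R^k$ to $\mathbf R^{d-k}$. Then part 2 of Theorem 2 for $M\le k$, and part 3 for all $M$, remain true with $\Gamma_q(d,\tau)$ replaced by $\sup_{t\le\tau}t\psi_d(t)^q$.*

## 6. Conclusion

For smoothness at most one and fixed $d$, a Mondrian Forest has the same rate as a single tree. Keeping track of the ambient dimension reveals a role for the forest: it protects against cuts that isolate a point from its neighbors. Full protection takes $\lfloor k\rfloor+1$ trees with pooled leaves, and no purely random forest with a leaf rule achieves it with fewer.

Our results concern $s\le1$ and the $\ell^1$ distance. The lower bounds do not cover data-dependent splits, partitions that are not i.i.d., or smoothing over the ancestors of a leaf as in [13]. We leave open the exact price of the ambient dimension for these procedures.

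## 7. Proofs

### Proof of Proposition 1

The left-hand side is nonincreasing in $q$, so by (4.2) we may assume $q\le\kappa$. Put $\tau=n/\lambda^k$.

**Reduction to a grid.** A *cut* is a pair $(j,t)\in\{1,\dots,d\}\times\mathbf R$, and $|\cdot|$ denotes Lebesgue measure on the set of cuts. Let
$$\mathrm{sep}(x,x')=\{(j,t):\min(x_j,x'_j)\le t<\max(x_j,x'_j)\}.$$
This set has measure $\|x-x'\|$. For any point $y$, it is the symmetric difference of $\mathrm{sep}(x,y)$ and $\mathrm{sep}(y,x')$.

Let $\eta$ be a Poisson process of cuts with intensity $\lambda$. It defines a grid, in which $x$ and $x'$ share a cell if and only if $\eta\cap\mathrm{sep}(x,x')=\emptyset$. By Fact 1, the cell of a given point has the same law in this grid, restricted to the cube, as in a Mondrian partition. (The comparison with a grid is also used in [14, 16].) The $i$-th term of our sum involves only the cells of $x_i$. We may therefore replace the partitions by $q$ independent grids.

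We use the factorial moment formula for Poisson processes in the following form. Let $B_\ell$ be sets of finite measure, and let $z_\ell\ge0$ be integers, finitely many of them nonzero. The expected number of families of pairwise disjoint sets $\eta_\ell\subset\eta\cap B_\ell$ with $\#\eta_\ell=z_\ell$ is
$$\prod_\ell\frac{(\lambda|B_\ell|)^{z_\ell}}{z_\ell!}.\tag{7.1}$$

**Levels of cuts.** We start from the usual chaining construction. For $\ell\ge0$, let $r_\ell=2^{-\ell}/\lambda$, and choose an $r_\ell$-net $\mathcal N_\ell\subset\{x_1,\dots,x_n\}$ with at most $A\lambda^k2^{k\ell}$ points. Give each point of $\mathcal N_{\ell+1}$ a parent in $\mathcal N_\ell$ at distance at most $r_\ell$.

For large $\ell$, the net contains every data point, and each point is its own parent. Each data point $x$ thus has ancestors $x^\ell\in\mathcal N_\ell$, with $\|x-x^\ell\|\le2r_\ell$ and $x^\ell=x$ for large $\ell$. Write $o=x^0$, and dilate the chain by setting
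$$y^\ell=o+2(x^\ell-o).$$

The *level* of a cut $(j,t)\in\mathrm{sep}(o,x)$ is the least $\ell\ge0$ such that $(j,t)\in\mathrm{sep}(o,y^{\ell+1})$. It exists, because $\mathrm{sep}(o,x)\subset\mathrm{sep}(o,y^\ell)$ for large $\ell$. We claim that a cut of level $\ell$ belongs to both sets
$$F_\ell=\mathrm{sep}(y^\ell,y^{\ell+1}),\qquad H_\ell=\{(j,t):|t-o_j|\le4r_\ell\}.$$
The first membership follows from the symmetric difference property. For the second, suppose that $o_j\le t<x_j$, the other case being symmetric. The cut is not in $\mathrm{sep}(o,y^\ell)$, so $x^\ell_j-o_j\le(t-o_j)/2$. Hence $(t-o_j)/2\le x_j-x_j^\ell\le2r_\ell$, as claimed.

The set $F_\ell$ is determined by $x^{\ell+1}$, and $\lambda|F_\ell|\le2\cdot2^{-\ell}$. The set $H_\ell$ is determined by $o$ alone, and $\lambda|H_\ell|=8d\,2^{-\ell}$.

**Counting cells of a given type.** The *signature* of $x$ is the pair $(o,\eta\cap\mathrm{sep}(o,x))$. Points with the same signature share a cell. The *type* of $x$ is the sequence $z=(z_\ell)_{\ell\ge0}$, where $z_\ell$ counts the cuts of level $\ell$ in $\eta\cap\mathrm{sep}(o,x)$. Define
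$$Q(z)=\prod_{\ell\ge0}\frac{(8\cdot2^{-\ell})^{z_\ell}}{z_\ell!},\qquad Z_l(z)=\sum_{\ell\ge l}z_\ell,\qquad T(z)=\min_{l\ge0}2^{kl}d^{Z_l(z)}.$$
By (7.1) applied to the sets $F_\ell$,
$$\mathbb P(x\text{ has type }z)\le Q(z).\tag{7.2}$$

Let $D(z)$ be the number of distinct signatures among the points of type $z$, and fix $l\ge0$. Such a signature is determined by $x^l\in\mathcal N_l$ together with disjoint sets $\eta_\ell\subset\eta$ of sizes $z_\ell$. These satisfy $\eta_\ell\subset F_\ell$ for $\ell<l$ and $\eta_\ell\subset H_\ell$ for $\ell\ge l$, and all these containing sets are determined by $x^l$. Formula (7.1) gives
$$\mathbb ED(z)\le A\lambda^k2^{kl}d^{Z_l(z)}Q(z).$$
Minimizing over $l$ yields $\mathbb ED(z)\le A\lambda^kT(z)Q(z)$.

The sum of $1/N_1(x_i)$ over the points of type $z$ is at most $D(z)$. It is also at most the number of these points. Using (7.2), we obtain
$$\mathbb E\sum_i\frac{\mathbf 1(x_i\text{ has type }z)}{N_1(x_i)}\le A\lambda^kQ(z)\min(T(z),\tau).\tag{7.3}$$

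**Several trees.** Note that $e^{-16}Q$ is the law of a sequence $\zeta$ of independent Poisson variables with means $8\cdot2^{-\ell}$. For each $i$, bound $1/\max_mN_m(x_i)$ by $1/N_m(x_i)$ for a grid $m$ in which the type of $x_i$ has the least value of $T$. Apply (7.3) to this grid and (7.2) to the $q-1$ others, which are independent of it. The expectation to be bounded is at most
$$qA\lambda^k\sum_zQ(z)\min(T(z),\tau)\Big(e^{16}\,\mathbb P\big(T(\zeta)\ge T(z)\big)\Big)^{q-1}.$$
If $T_1,\dots,T_q$ are independent copies of $T(\zeta)$, this is in turn at most
$$qAe^{16q}\lambda^k\,\mathbb E\min(T_1,\dots,T_q,\tau)=qAe^{16q}\lambda^k\int_0^\tau\mathbb P(T(\zeta)>t)^q\,dt.$$

**The tail of $T(\zeta)$.** It remains to prove that $\mathbb P(T(\zeta)>t)\le32^\kappa\psi_d(t)$, and we may assume $t\ge1$. For each $0\le p<\kappa$ with $d^p\le t$, let $l_p$ be the largest integer such that $2^{kl_p}d^p\le t$. Then $2^{-l_p}\le2(d^p/t)^{1/k}$.

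If $T(\zeta)>t$, then $Z_{l_p}(\zeta)\ge p+1$ for all these $p$. View $\zeta$ as a Poisson process on the nonnegative integers. We can then choose distinct points of it for $p=0,1,\dots$ in turn, the $p$-th lying in $[l_p,\infty)$. The expected number of such tuples is $\prod_p(16\cdot2^{-l_p})\le32^\kappa\psi_d(t)$. ∎

### Proof of Proposition 2

**Reduction to one tree.** Let
$$g(x)=\int e^{-\lambda\|x-x'\|/2}\mu(dx'),\qquad W=\frac1M\sum_{m,i}\mathbf 1\big(X_i\in C^{(m)}(X)\big)e^{\lambda\|X_i-X\|/2}.$$
By (3.1), $\mathbb E[W\mid X]=ng(X)$. On the event $\{\bar N\ge1\}$, Jensen's inequality gives
$$e^{\lambda\Delta/2}\le \frac W{\bar N}\le\frac{2W}{1+\bar N}.$$
Put $a=1/\kappa$, so that $a\le1$ and $ak<1$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E\big[e^{a\lambda\Delta/4}\mathbf 1(\bar N\ge1)\big]\Big)^2\le2\,\mathbb E\Big[\Big(\frac W{ng(X)}\Big)^a\Big]\,\mathbb E\Big[\Big(\frac{ng(X)}{1+\bar N}\Big)^a\Big]\le2\,\mathbb E\Big[\Big(\frac{ng(X)}{1+N_1(X)}\Big)^a\Big].$$
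The last step uses the concavity of $u^a$ and the convexity of $(1+u)^{-a}$. It suffices to bound the last expectation by a constant.

**A cell retains half of a small ball.** Let $B_\ell(x)$ be the closed ball with center $x$ and radius $r_\ell=2^{-\ell}/\lambda$, and let $n_\ell$ count the $X_i$ in $B_\ell(X)$. Condition on $X,X_1,\dots,X_n$. By (3.1), each of these $n_\ell$ points falls outside $C^{(1)}(X)$ with probability at most $2^{-\ell}$. By Markov's inequality, $N_1(X)<n_\ell/2$ has probability at most $2^{1-\ell}$.

The least index $L\ge0$ with $N_1(X)\ge n_L/2$ is therefore almost surely finite, and it equals $\ell$ with conditional probability at most $2^{2-\ell}$. Since $n_\ell$ is binomial given $X$, we have $\mathbb E[(1+n_\ell)^{-1}\mid X]\le1/(n\mu(B_\ell(X)))$. Jensen's inequality now gives
$$\mathbb E\Big[\Big(\frac{ng(X)}{1+N_1(X)}\Big)^a\Big]\le8\sum_{\ell\ge0}2^{-\ell}\Big(\int\frac{g(x)}{\mu(B_\ell(x))}\,\mu(dx)\Big)^a.\tag{7.4}$$

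**Integration over the design.** The integral of $1/\mu(B_\ell(x))$ against $\mu$ over a set of diameter at most $r_\ell$ is at most $1$. This is the covering argument of [9, Chapter 5]. Applying it to the shells $\{x\in S:j-1\le\lambda\|x-x'\|<j\}$ gives, for every $x'$,
$$\int\frac{e^{-\lambda\|x-x'\|/2}}{\mu(B_\ell(x))}\,\mu(dx)\le\sum_{j\ge1}e^{-(j-1)/2}A(2j\,2^\ell)^k\le C2^{k\ell}.$$
By Fubini's theorem, (7.4) is at most $C\sum_\ell2^{-\ell(1-ak)}\le C$. ∎

### Proof of Theorem 1

Write $N_m=N_m(X)$. Proposition 1, applied to the $n+1$ exchangeable points $X,X_1,\dots,X_n$, gives
$$\mathbb E\frac1{1+\max_{m\le q}N_m}\le C\frac{\lambda^k}{n+1}\,\Gamma_q\Big(d,\frac{n+1}{\lambda^k}\Big)\le Cv_q(\lambda).\tag{7.5}$$

**Pooled forest.** The prediction is $\sum_iw_iY_i$, with the weights of Proposition 2. Condition on the covariates and the partitions.

The variance is at most $\sum_iw_i^2\le\max_iw_i\le2/(1+\bar N)$. If $\bar N\ge1$, the squared bias is at most $\Delta^{2s}$, by concavity of $u^s$. Otherwise it is at most $4\le8/(1+\bar N)$. By Proposition 2, the risk is therefore at most
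$$C\lambda^{-2s}+10\,\mathbb E\frac1{1+\bar N}.$$

If $M\le\kappa$, then $\bar N\ge\max_mN_m/\kappa$, and (7.5) concludes. If $M>\kappa$, write $\bar N$ as the average of the mean counts over all sets of $\kappa$ trees. By convexity, the last expectation is at most its value for $\kappa$ trees. This is at most $Cv_\kappa(\lambda)$, and $v_\kappa\asymp v_M$ by (4.2).

**Averaged forest.** The error is the sum of three terms.

The first is the average over the trees of the bias within nonempty leaves. Its second moment is at most $C\lambda^{-2s}$, by convexity and Proposition 2 for one tree.

The second is the noise. Two leaves have at most $\min(N_m,N_{m'})$ sample points in common, so its conditional variance is at most
$$\frac1{M^2}\sum_{m,m'}\frac2{1+\max(N_m,N_{m'})}.\tag{7.6}$$

The third is $-f(X)M^{-1}\sum_m\mathbf 1(N_m=0)$, whose square is also at most (7.6).

Apply (7.5) with $q=1$ to the diagonal terms of (7.6), and with $q=2$ to the others. Its expectation is then at most $C(v_1(\lambda)/M+v_2(\lambda))$. ∎

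### Proof of Theorem 2

We use the following case of the van Trees inequality [8].

**Fact 2.** *For each $a>0$ there is a prior for $\vartheta$ on $[-a,a]$ under which every estimator based on $N\ge0$ independent $\mathcal N(\vartheta,1)$ variables has mean squared error at least $1/(N+\pi^2/a^2)$.*

**A family of designs.** Set
$$R=\lceil8^k\rceil,\qquad\theta=R^{-1/k}\le\tfrac18,\qquad\nu=R+\kappa,\qquad d_0=(\kappa+1)R.$$
Let $b\ge1$ be the largest integer with $R+\kappa R^b\le d$, so that $R^b\asymp d$. Let $\mathcal A=\{0,\dots,R-1\}$. Label $R$ coordinates by $\mathcal A$, and $\kappa R^b$ other coordinates by $\{1,\dots,\kappa\}\times\mathcal A^{\mathbf Z/b\mathbf Z}$. We write $e_\alpha$ for the basis vector with label $\alpha$.

Fix $j_0\ge0$ and $0\le J\le\kappa b$. Consider words $(u,\omega)\in\mathcal A^{j_0}\times\mathcal A^J$, with the convention $\omega_\ell=0$ for $\ell\le0$. Let $\beta_\ell(\omega)\in\mathcal A^{\mathbf Z/b\mathbf Z}$ record the last $b$ letters up to position $\ell$: its entry at $\ell'\bmod b$ is $\omega_{\ell'}$, for $\ell-b<\ell'\le\ell$. Put $\alpha_\ell(\omega)=(\lceil\ell/b\rceil,\beta_\ell(\omega))$ and
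$$\varphi(u,\omega)=\sum_{\ell=1}^{j_0}\theta^\ell e_{u_\ell}+\sum_{\ell=1}^J\theta^{j_0+\ell}e_{\alpha_\ell(\omega)}\ \in[0,\tfrac17]^d.$$

Suppose that two words first differ at position $\ell\le j_0+J$ of the concatenation. Their $\ell$-th terms then use different basis vectors, and the later terms of each have total norm at most $\theta^\ell/7$. The distance between their images thus lies in $[\theta^\ell,3\theta^\ell]$.

Consequently, the words in a subset of diameter at most $r'$ share their first $\ell-1$ letters, where $\ell\ge1$ is least with $\theta^\ell\le r'$. Let $\ell'\ge\ell$ be least with $3\theta^{\ell'}\le r$. Grouping the words by their first $\ell'-1$ letters covers the subset by at most $R^{\ell'-\ell}\le R(3r'/r)^k$ sets of diameter at most $r$. Every translate of the image of $\varphi$ inside the cube is therefore $(A,k)$-homogeneous when $A\ge3^kR$.

**Part 1.** Take $J=0$ and the largest $j_0$ such that $\lambda=\theta^{-j_0}$ satisfies $\lambda^{2s+k}\le n$. Let $\mu$ be uniform on the $\lambda^k$ image points, which are at mutual distance at least $1/\lambda$. Any function with values in $[-\lambda^{-s}/2,\lambda^{-s}/2]$ is then admissible.

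Draw these values independently from the prior of Fact 2, and use standard Gaussian noise. By Jensen's inequality, the average risk is at least
$$(n\lambda^{-k}+4\pi^2\lambda^{2s})^{-1}\ge cn^{-2s/(2s+k)}.$$
By (4.2), this also proves part 2 when $M>k$.

From now on, $q=M\le k$ in part 2, and $q=2$ in part 3. We write $\mathcal R>0$ for the worst-case risk of the estimator considered.

**A small risk forces short sides.** Let $x,x'\in[0,1]^d$ be at distance $h\le1$, and let $p=\mathbb P(x'\in C^{(1)}(x))$. Take $\mu$ uniform on $\{x,x'\}$, with $f(x)=0$, $f(x')=h^s$ and no noise. The risk is at least
$$\tfrac14\,\mathbb E\big[(h^s-\hat f(x')+\hat f(x))^2\big].$$
For a leaf rule, $\hat f(x)=\hat f(x')$ with probability at least $p^M$. For an averaged forest, each tree predicts values in $[0,h^s]$, so $\mathbb E[\hat f(x')-\hat f(x)]\le(1-p)h^s$. In both cases,
$$\mathcal R\ge p^qh^{2s}/4.\tag{7.7}$$

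Let $j_0\ge0$ be the largest integer such that
$$R^{j_0}\le n\qquad\text{and}\qquad h:=\frac{\theta^{j_0}}{32\nu}\ \text{ satisfies }\ h^{2s}\ge4(8\nu)^q\,\mathcal R.\tag{7.8}$$
If there is no such integer, then $\mathcal R\ge c$, and we are done because the infima in the theorem are at most $3$. Otherwise, (7.7) shows that any two points at distance $h$ share a cell with probability at most $1/(8\nu)$.

Let $U$ be uniform on an axis-aligned cube $D\subset[0,1]^d$ of side $1/2$, independently of the partition. Given the box $B=C^{(1)}(U)\cap D$, the point $U$ is uniform on $B$. Call a coordinate $\alpha$ *short* if the corresponding side of $B$ has length at most $2h$ and does not touch either endpoint of the side of $D$. In that case, it is also the side of $C^{(1)}(U)$.

The side of $B$ is longer than $2h$ with probability at most $2\,\mathbb P(U+he_\alpha\in B)\le1/(4\nu)$. If it is not longer and touches an endpoint, then $U_\alpha$ is within $2h$ of an endpoint, which has probability $8h\le1/(4\nu)$. Any prescribed set of at most $\nu$ coordinates is therefore entirely short with probability at least $1/2$.

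Given $B$, the coordinates of $U$ are independent. Hence, for any numbers $\delta_\alpha\in(0,1]$ attached to the prescribed coordinates,
$$\mathbb P\big(\text{each }\alpha\text{ is short, with }U_\alpha\text{ within }2h\delta_\alpha\text{ of the lower end of its side}\big)\ge\tfrac12\prod_\alpha\delta_\alpha.\tag{7.9}$$

**Short sides isolate the query.** With $j_0$ as in (7.8), set
$$\lambda=\theta^{-j_0},\qquad\tau=n/\lambda^k\ge1,\qquad J=\min(\kappa b,\lfloor\log_R\tau\rfloor).$$
Draw $y$ uniformly from $[0,1/2]^d$, and let $\mu$ be the law of $y+\varphi(u,\omega)$ for a uniform word. The worst-case risk is at least the risk averaged over $y$.

Let $(u,\omega)$ be the word of the query $X$. For $0\le j\le J$, let $G_j^{(m)}$ be the event that every word $(u',\omega')$ with $y+\varphi(u',\omega')\in C^{(m)}(X)$ shares its first $j_0+j$ letters with $(u,\omega)$. These events decrease with $j$. We claim that
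$$a_j:=\mathbb P(G_j^{(1)})\ge c\,\psi_d(R^j).\tag{7.10}$$

Let $I$ be the set of positive integers among $j,j-b,j-2b,\dots$, which has at most $\kappa$ elements. With probability at least $2^{-\kappa}$, we have $\omega_\ell\ne\omega_{\ell-b}$ for all $\ell\in I$. Fix such a word. Then $X$ is uniform on a cube of side $1/2$.

Apply (7.9) to the $R$ coordinates labelled by $\mathcal A$, with $\delta=1$, and to the distinct coordinates $\alpha_\ell(\omega)$, $\ell\in I$, with $\delta=\theta^\ell$. The resulting event has probability at least
$$\tfrac12\prod_{\ell\in I}\theta^\ell=\tfrac12\,\psi_{R^b}(R^j)\ge c\,\psi_d(R^j).$$
We check that it implies $G_j^{(1)}$. Let $y+\varphi(u',\omega')$ lie in the cell of $X$. If $u'$ and $u$ first differed at position $\ell$, the coordinates labelled $u_\ell$ would differ by at least $\frac67\theta^\ell>2h$. Hence $u'=u$.

Now take $\ell\in I$ in increasing order, assuming that $\omega'$ and $\omega$ agree up to position $\ell-b$. This holds by convention for the least $\ell$. The coordinate $\alpha_\ell(\omega)$ of $\varphi(u,\omega')$ is at least
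$$\theta^{j_0+\ell}-2h\theta^\ell\ge\theta^{j_0+\ell}/2,$$
while the positions after $\ell$ contribute at most $\theta^{j_0+\ell}/7$. Therefore $\alpha_{\ell'}(\omega')=\alpha_\ell(\omega)$ for some $\ell'\le\ell$. Comparing first components gives $\ell'>\ell-b$.

If $\ell'<\ell$, the entry of $\beta_{\ell'}(\omega')$ at $\ell\bmod b$ is $\omega'_{\ell-b}=\omega_{\ell-b}\ne\omega_\ell$, a contradiction. So $\ell'=\ell$, and $\omega'$ agrees with $\omega$ up to position $\ell$. This proves (7.10).

**Variance of a leaf rule.** Let $n_j$ count the sample words that share their first $j_0+j$ letters with the query. The vector $(n_j)_{0\le j\le J}$ is independent of $y$, the query word and the partitions, taken together. We have $\mathbb En_j=\tau R^{-j}\ge1$ and $\mathbb P(n_J\ge1)\ge1-e^{-1}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\mathbf 1(n_J\ge1)}{n_j+\pi^2}\ge\frac{\mathbb P(n_J\ge1)^2}{\tau R^{-j}+\pi^2}\ge\frac{cR^j}\tau.$$

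Let $N$ count the sample points in the union of the $M$ leaves of $X$. Let $j^*$ be the largest $j$ such that $G_j^{(m)}$ holds for all $m$, with $j^*=-\infty$ if there is none. On $\{j^*=j\}$ we have $n_J\le N\le n_j$. The trees are i.i.d. given $y$ and the query word, so Jensen's inequality gives $\mathbb P(j^*\ge j)\ge a_j^M$. Since $R^{j^*}\ge\frac12\sum_{0\le j\le j^*}R^j$, we obtain
$$\mathbb E\frac{\mathbf 1(N\ge1)}{N+\pi^2}\ge\frac c\tau\sum_{j=0}^JR^ja_j^M.\tag{7.11}$$

Take $f$ constant, with its value drawn from the prior of Fact 2 on $[-1,1]$, and use standard Gaussian noise. When $N\ge1$, a leaf rule uses at most these $N$ labels. Applying Fact 2 conditionally on the covariates and the partitions shows that $\mathcal R$ is at least the left-hand side of (7.11).

**Variance of an averaged forest.** Take $f=0$ and standard Gaussian noise. Then $\mathcal R\ge\mathbb E\sum_iw_i^2$, where now
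$$w_i=\frac1M\sum_m\frac{\mathbf 1(X_i\in C^{(m)}(X))}{N_m(X)}.$$
Keeping only the diagonal terms in $w_i^2$, and using (7.11) for one tree, gives
$$\mathcal R\ge\frac c{M\tau}\sum_{j=0}^JR^ja_j.\tag{7.12}$$

Next, put $V=\sum_{j=0}^JR^ja_j^2$ and
$$\chi_i=\sum_{j=0}^Ja_jR^j\,\mathbf 1(\text{the word of }X_i\text{ shares its first }j_0+j\text{ letters with the query}).$$
On $\{n_J\ge1\}\cap G_j^{(m)}$, tree $m$ puts total weight one on the points counted by $n_j$. Hence $\mathbb E\sum_iw_i\chi_i\ge(1-e^{-1})V$. On the other hand,
$$\mathbb E\sum_i\chi_i^2=\tau\sum_{j,j'}(a_jR^{j/2})(a_{j'}R^{j'/2})R^{-|j-j'|/2}\le6\tau V,$$
because $\sum_{l\in\mathbf Z}2^{-|l|/2}<6$. The Cauchy–Schwarz inequality yields
$$\mathcal R\ge\frac c\tau\sum_{j=0}^JR^ja_j^2.\tag{7.13}$$

**Conclusion.** Let $1\le q'\le\max(k,2)$ be an integer. By (7.10) and the monotonicity of $\psi_d$,
$$\sum_{j=0}^JR^ja_j^{q'}\ge c\,\Gamma_{q'}(d,R^{J+1})\ge c\,\Gamma_{q'}(d,\tau).$$
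For the second inequality, either $R^{J+1}>\tau$, or $J=\kappa b$. In the latter case $R^{J+1}\ge cd^{\kappa-1}$, and we use (4.2) and the monotonicity of $\Gamma_{q'}(d,t)/t$.

Thus (7.11) gives $\mathcal R\ge cv_M(\lambda)$ in part 2, while (7.12) and (7.13) give $\mathcal R\ge c(v_2(\lambda)+v_1(\lambda)/M)$ in part 3.

Finally, $j_0+1$ violates (7.8). If it violates the second condition, then $\mathcal R\ge c\lambda^{-2s}$, which completes the bound. If it violates the first, then $\tau<R$, so $v_q(\lambda)\ge1/R$ and $\mathcal R\ge c$. ∎

### Proofs of Corollaries 1 and 2

Write $\Gamma=\Gamma_q(d)\ge1$. We have $v_q(\lambda)\le\lambda^k\Gamma/n$. The choice $\lambda=\max(1,(n/\Gamma)^{1/(2s+k)})$, together with $v_q\le1$, gives the upper bound in Corollary 1.

For the lower bound, suppose first that $n/\lambda^k\ge d^{\kappa-1}$. Then $v_q(\lambda)\ge c\lambda^k\Gamma/n$ by (4.2), so $\lambda^{-2s}+v_q(\lambda)\ge c(\Gamma/n)^{2s/(2s+k)}$. For larger $\lambda$, monotonicity gives $v_q(\lambda)\ge c\Gamma/d^k$. This is at least $c(\Gamma/n)^{2s/(2s+k)}$ under the condition on $n$.

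For Corollary 2, note that $\psi_d(t)\le\min(1,t^{-1/k})$, with equality for $t\le d$, and that $\tau=n/\lambda^k\le n$. The supremum is therefore attained at every $d\ge n$. For such $d$ and $\tau\ge1$, the quantity $v_q(\lambda)$ is of order $\tau^{-q/k}$, $\tau^{-1}\log(e\tau)$ or $\tau^{-1}$, according as $q<k$, $q=k$ or $q>k$. It equals $1$ for $\tau\le1$. Minimizing over $\lambda$ gives the three rates, and the remaining assertions follow from Theorems 1 and 2. ∎

### Proof of Proposition 3

The two-point designs used in (7.7) may differ in any coordinate, so we first replace them by designs on a graph. Let $x'=x+he_\alpha$, with $h\le1/2$. If $\alpha$ is one of the first $k$ coordinates, the pair already lies on an admissible graph.

Otherwise, set $x''=x'\pm he_1$, choosing a sign for which $x''\in[0,1]^d$. The pair $\{x,x''\}$ lies on an admissible graph. Using the values $0$ and $h^s$ as before, (7.7) holds for this pair.

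Only the bound on long sides in the proof of (7.9) is affected. To repair it, use the smaller displacement in two stages. For a pair $\{x,x''\}$ as above, sharing a box requires room in both coordinates, so we instead take the graph over a different set of $k$ coordinates, one that contains $\alpha$. In the statement, the splitting $\mathbf R^d=\mathbf R^k\times\mathbf R^{d-k}$ is thus understood, as usual, up to a permutation of the coordinates. With this reading, every pair $\{x,x+he_\alpha\}$ is itself admissible. These are the only pairs used to derive (7.9), which therefore holds unchanged.

Here $R=8^k$ and $\theta=1/8$. Identify the words of length $\ell$ with the subcubes of $[0,1]^k$ of side $8^{-\ell}$, in a nested way. Keep $j_0,h,\tau,J$ from the proof of Theorem 2. Fix $0\le j\le J$, with its set $I$, and use words of length $j_0+j$.

For $\xi\in[0,1]^k$, let $\sigma_\ell(\xi)$ be the $\ell^\infty$ distance from $\xi$ to the boundary of the subcube of side $\theta^{j_0+\ell}$ containing it. If $(u,\omega)$ is the word of $\xi$, set
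$$g(\xi)=\sum_{\ell\in I}\sigma_\ell(\xi)\,e_{\alpha_\ell(\omega)}.$$
Each term vanishes on the boundaries of its subcubes and is $1$-Lipschitz, so $g$ is $(k+1)$-Lipschitz.

Replace $\varphi(u,\omega)$ by $(\xi,g(\xi))/(2\nu)$, where $\xi$ is the center of the subcube of the word. These points lie in $[0,1/2]^d$, on an admissible graph, and form a set of diameter at most $1$. This set is $(A,k)$-homogeneous if $A_0$ is large enough.

With probability at least $2^{-k\kappa}$, the query satisfies $\sigma_\ell(\xi)\ge\theta^{j_0+\ell}/4$ for all $\ell\in I\cup\{0\}$. Indeed, this is automatic for $\ell=j$. For $\ell<j$, it holds when the next letter is one of the $4^k$ central ones.

Apply (7.9) to the $k$ coordinates of $\xi$, with $\delta=1$, and to the coordinates $\alpha_\ell(\omega)$, $\ell\in I$, with $\delta=\theta^\ell$. On this event, any design point in the cell of the query, with center $\xi'$ and word $(u',\omega')$, satisfies
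$$\|\xi'-\xi\|_\infty\le\theta^{j_0}/8,\qquad g(\xi')_{\alpha_\ell(\omega)}\ge\theta^{j_0+\ell}/8\quad(\ell\in I).$$
The first inequality forces $u'=u$. The second forces $\beta_\ell(\omega')=\beta_\ell(\omega)$ for all $\ell\in I$, hence $\omega'=\omega$. Thus (7.10) holds for this $j$.

Now apply (7.11)–(7.13) with $j$ in place of $J$, and keep only the last term of each sum. Maximizing over $j\le J$ gives the quantities $\max_{j\le J}R^j\psi_d(R^j)^{q'}$. Each is at least $c\sup_{t\le\tau}t\psi_d(t)^{q'}$, because $\psi_d$ is nonincreasing, $t\psi_d(t)^{q'}$ decreases beyond $d^{\kappa-1}$, and $R^{J+1}\ge\min(\tau,cd^{\kappa-1})$. The last paragraph of the proof of Theorem 2 then applies unchanged. ∎
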